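# Optimal Dense Containers for All Triadic Cohorts

Claude

*Autonomous unpublished manuscript*

## Abstract

Basu and Seshadhri introduced $\varepsilon$-triadic cohorts as a model of the overlapping dense subgraphs of a sparse network. Their main theorem gives a family of dense sets such that every *identifiable* cohort lies, up to a $\gamma$-fraction of its vertices, in a member of comparable size.

We remove both qualifications and determine the best possible parameters. For fixed $\varepsilon$, our randomized algorithm runs in $O((m+n)\log n)$ time and outputs sets of density at least $\varepsilon^3/64$. Every cohort lies entirely in an output set that is at most $64/\varepsilon^2$ times as large. Every vertex belongs to at most $(2/\varepsilon)^{O(1/\varepsilon)}$ output sets, whatever the size of the graph. We prove that the size and density are optimal up to absolute constants among families of bounded overlap, and that the overlap is optimal up to the constant in the exponent.

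## 1 Introduction

Large networks are sparse, and their dense parts are natural candidates for communities. These parts often share vertices, so no partition keeps all of them intact. There can also be exponentially many of them. One would therefore like a short list of dense sets that accounts for all of them.

Let $G=(V,E)$ have $n$ vertices and $m$ edges. The *density* of $C\subseteq V$ is the number of edges inside $C$ divided by $\binom{|C|}{2}$. The *overlap* of a family of sets is the largest number of members containing any one vertex.

Basu and Seshadhri [6] take the targets to be *triadic cohorts*, which are triangle-rich, expanding subgraphs of diameter at most two. Their main theorem [6, Theorem 2.3] states that the algorithm CohortRecovery outputs sets of density $\Omega_{\varepsilon,\gamma}(1)$, and that each identifiable $\varepsilon$-triadic cohort $H$ has a $(1-\gamma)$-fraction of its vertices in an output set of size $O_\varepsilon(|V(H)|)$.

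Identifiability asks for a member whose edges have few triangles leaving the cohort, and overlap can destroy it. For example, make every row and column of a $k\times k$ grid a clique, with $k\ge3$. Each row is a $1/4$-triadic cohort, and no row is identifiable.

The question we address is: *can every cohort be placed entirely in a dense set of comparable size, with overlap independent of $n$, and what are the best parameters?*

### 1.1 Our Contributions

We give an algorithm, CohortContainers, together with matching lower bounds.

- *All cohorts, with no loss.* The algorithm needs no identifiability and achieves $\gamma=0$. It does not use the diameter condition either.
- *Explicit bounds.* The size ratio is $O(\varepsilon^{-2})$, the density is $\Omega(\varepsilon^3)$, and the overlap is $(2/\varepsilon)^{O(1/\varepsilon)}$ (Theorem 2.3).
- *Optimality.* All three bounds are tight, even if only identifiable cohorts must be covered (Theorem 2.4). The overlap lower bound also shows that the size ratio of CohortRecovery cannot be polynomial in $1/\varepsilon$, although [6] states that it is.
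- *Near-linear time.* For fixed $\varepsilon$ the running time is $O((m+n)\log n)$ (Theorem 3.7). Unlike the algorithm of [6], ours does not list triangles.

These results are theoretical. The constants in the running time are large, and we report no experiments.

### 1.2 Related Work

Gupta, Roughgarden and Seshadhri [7] and Basu, Bera and Seshadhri [4] extract disjoint dense clusters from triangle-rich graphs. Basu et al. [5] find disjoint dense sets whose union contains a constant fraction of every regularly triangle-rich set.

Arora et al. [1] and Balcan et al. [2] recover overlapping communities exactly, under a gap assumption that separates members from non-members. Cohorts have no such gap. The plan of finding a rough superset and then refining it appears in [2], as does greedy covering by the neighborhoods of members. The exhaustive search there produces a list whose size is a power of $n$ that depends on the parameters.

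Describing many sets by a few supersets, each determined by a small fingerprint, is the idea of the container method [11, 3, 15]. Our tiles are a version of the edge-disjoint *dense spots* of Hladký et al. [9], who also use the fact that a vertex lies in boundedly many of them. Our nets are a margin variant of the nets of Haussler and Welzl [8], analyzed by a sampling argument in the style of Schapire et al. [14]. The lower bounds certify expansion by routing, as in Jerrum and Sinclair [10].

The closest work is [6], and we know of no later improvement of its theorem. We use its definitions but none of its results.

## 2 The problem setup

Graphs are simple and undirected. We write $N(v)$ and $d_v$ for the neighborhood and degree of $v$ in the input graph $G$, and $N(v,H)$ for its neighborhood in a subgraph $H$. The next two definitions are from [6].

**Definition 2.1.** Let $\varepsilon\in(0,1)$. A connected subgraph $H$, with at least one edge and not necessarily induced, is an *$\varepsilon$-triadic cohort* if the following hold.

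1. (Low diameter) $H$ has diameter at most $2$.
2. (Triangle rich) Each edge $(u,v)$ of $H$ lies in at least $\varepsilon\max(d_u,d_v,|V(H)|)$ triangles of $H$.
3. (Expansion) If $T\subseteq V(H)$ and $|T|\le|V(H)|/2$, then at least $\varepsilon\sum_{v\in T}d_v$ edges of $H$ join $T$ to $V(H)\setminus T$.

**Definition 2.2.** A vertex $v\in V(H)$ is a *sole* member of $H$ if each edge $(u,v)$ of $G$ lies in at most $(\varepsilon/2)\max(d_u,d_v)$ triangles with third vertex outside $V(H)$. A cohort with a sole member is *identifiable*.

We can now state the main result.

**Theorem 2.3.** *For every graph $G$ and every $\varepsilon\in(0,1)$, the algorithm CohortContainers$(G,\varepsilon)$ outputs a family $\mathbb C$ with the following properties.*

1. *Every $C\in\mathbb C$ induces a subgraph of minimum degree at least $\varepsilon^3|C|/64$. In particular, its density is at least $\varepsilon^3/64$.*
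2. *With probability at least $1-1/n$, simultaneously for all $\varepsilon$-triadic cohorts $H$, there is $C\in\mathbb C$ with $V(H)\subseteq C$ and $|C|\le 64|V(H)|/\varepsilon^2$.*
3. *The overlap of $\mathbb C$ is at most $(2/\varepsilon)^{O(1/\varepsilon)}$.*

*A deterministic variant, which runs in polynomial time for each fixed $\varepsilon$, always has all three properties.*

None of these bounds can be improved beyond the constants.

**Theorem 2.4.** *There is an absolute constant $c>0$ such that the following hold for all sufficiently small $\varepsilon$.*

*(a) There are arbitrarily large graphs with this property. For every family $\mathbb C$ of overlap at most $n^{1/(10\ln(1/\varepsilon))}$, there is an identifiable $\varepsilon$-triadic cohort $H$ such that any $C\in\mathbb C$ containing $V(H)$ has size at least $c|V(H)|/\varepsilon^2$ and density at most $\varepsilon^3/c$.*

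*(b) There is a graph on $n\le(1/\varepsilon)^{1/\sqrt\varepsilon}$ vertices with this property. Suppose that for every identifiable $\varepsilon$-triadic cohort $H$, some $C\in\mathbb C$ of size at most $2^{1/\sqrt\varepsilon}|V(H)|$ contains at least half of $V(H)$. Then $\mathbb C$ has overlap at least $(1/\varepsilon)^{c/\varepsilon}$.*

CohortRecovery outputs at most $n$ sets, one per seed. Part (b) therefore shows that, for small $\varepsilon$ and any $\gamma\le1/2$, it cannot guarantee a size ratio of $2^{1/\sqrt\varepsilon}$. This rules out the polynomial dependence that [6] attaches to the notation $O_\varepsilon(\cdot)$. In that proof, the size bound of Claim 3.3 grows as the threshold $\delta$ shrinks, while Lemma 3.5 needs $\delta$ to be small relative to the same bound.

### 2.1 Preliminaries

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\mathrm{poly}$ stands for $(2/\varepsilon)^{O(1)}$. For a cohort $H$ we write $S=V(H)$ and $s=|S|$. An edge *touches* a set if it has an endpoint in that set.

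**Lemma 2.5.** *In an $\varepsilon$-triadic cohort, every $v\in S$ satisfies $|N(v,H)|\ge\varepsilon s$ and $\varepsilon s\le d_v\le s/\varepsilon$. Every $T\subseteq S$ with $|T|\le s/2$ is joined to $S\setminus T$ by at least $\varepsilon^2s|T|$ edges of $H$.*

*Proof.* The triangles on any one edge of $H$ at $v$ give $\varepsilon\max(d_v,s)\le|N(v,H)|\le\min(d_v,s)$. The last statement follows from expansion and $d_v\ge\varepsilon s$. ∎

For real $\kappa>0$, the *$\kappa$-core* of a graph is the union of all its subgraphs of minimum degree at least $\kappa$. It can be computed in linear time [12].

**Lemma 2.6.** *After the edges of the $\kappa$-core are deleted from a graph, every vertex set $T$ spans at most $\kappa|T|$ edges.*

*Proof.* No nonempty subgraph of minimum degree at least $\kappa$ remains. So $T$ can be emptied by repeatedly removing a vertex with fewer than $\kappa$ neighbors in what is left of $T$. ∎

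We use two standard concentration bounds.

**Claim 2.7** (Chernoff; McDiarmid [13]).

1. *Let $X$ be binomial. If $\mathbf EX\ge\mu$, then $\Pr[X<\mu/2]\le e^{-\mu/8}$. If $\mathbf EX\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$.*
2. *Let $f$ be a function of $\ell$ independent variables that changes by at most $1$ when one variable changes. For $t\ge0$, both $\Pr[f\ge\mathbf Ef+t]$ and $\Pr[f\le\mathbf Ef-t]$ are at most $e^{-2t^2/\ell}$.*

## 3 The algorithm

Set
$$q=256/\varepsilon^6,\qquad h=2q^2/\varepsilon,\qquad \eta=\varepsilon^2/8,\qquad \lambda=\eta^3/h^2,\qquad \tau=\lfloor 2q/\varepsilon\rfloor+1 .$$
A *scale* is a power of two $\sigma$ with $1\le\sigma\le n$. A cohort has scale $\sigma$ if $\sigma\le s<2\sigma$. At scale $\sigma$, put
$$\Delta=2\sigma/\varepsilon,\qquad \kappa=\Delta/q=\varepsilon^5\sigma/128,\qquad w_u=\max(d_u,\sigma).$$
Let $V_\sigma=\{v:\varepsilon\sigma\le d_v\le\Delta\}$ and $n_\sigma=|V_\sigma|$. By Lemma 2.5, every cohort of scale $\sigma$ lies in $G[V_\sigma]$. A vertex belongs to $V_\sigma$ for $O(\log(2/\varepsilon))$ scales.

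**Algorithm 1: CohortContainers$(G,\varepsilon)$.** For each scale $\sigma$ with $n_\sigma\ge\sigma$:

1. Set $G'=G[V_\sigma]$.
2. Run $\tau$ rounds, each of $\lceil\frac{2n_\sigma}{\varepsilon\sigma}\ln(2\tau n^3)\rceil$ *probes*. A probe picks a uniformly random $v\in V_\sigma$ and computes the $\kappa$-core of the graph formed by the edges of $G'$ touching $N(v)$. If this core is nonempty, record its vertex set as a new *tile* and delete its edges from $G'$.
3. Form a graph $\Gamma$ on the tiles. Two tiles $P,P'$ are adjacent if at least $\lambda\sigma^2$ pairs in $P\times P'$ are edges of $G$.
4. Let the *halo* of a tile $P$ be $\{x\in V_\sigma:|N(x)\cap P|\ge\lambda\sigma\}$.
5. For each walk in $\Gamma$ with at most $12/\varepsilon$ steps (possibly none), let $U$ be the union of the halos of all tiles within distance $2$ of the walk. If $|U|\ge\sigma$, call $U$ a *region* and run refine$(U,\sigma)$.

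**Algorithm 2: refine$(U,\sigma)$.**

1. Compute a set $R\subseteq U$ of at most $\mathrm{poly}$ vertices by the procedure of Lemma 3.4.
2. For each $F\subseteq R$ with $\sum_{r\in F}w_r\le32\sigma/\varepsilon$:
   - Set $A_F=U\cap\bigcup_{r\in F}N(r)$.
   - Set $C_F=\{x\in U:\sum_{u\in N(x)\cap A_F}1/w_u\ge\varepsilon/2\}$.
   - If the $\varepsilon\sigma$-core of $G[C_F]$ is nonempty, add its vertex set to $\mathbb C$.

Algorithm 1 localizes the cohorts. The probes absorb nearly all edges of every cohort, and the degrees in $\Gamma$ are bounded in terms of $\varepsilon$. Expansion forces the tiles that matter for a cohort to lie near one short walk, so the cohort lies in a region.

Algorithm 2 shrinks a region to the optimal size. It would be natural to describe a cohort by the neighborhoods of a few of its members. However, the number of choices would then grow with $\sigma$, and a cohort can avoid any small sample fixed in advance. We instead choose from a set $R$ whose vertices imitate the members of every cohort, without having to belong to it. Triangle richness shows that $O(1/\varepsilon)$ vertices of $R$ suffice to capture every member.

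### 3.1 The main analysis

We begin by counting regions, once for each walk that produces them.

**Claim 3.1.** *At each scale, every vertex lies in at most $q$ tiles and at most $(2/\varepsilon)^{O(1/\varepsilon)}$ regions, and $\Gamma$ has maximum degree at most $\mathrm{poly}$. There is $M=\mathrm{poly}$, with $M\ge2$, such that every region has at most $M\sigma$ vertices.*

*Proof.* A vertex loses at least $\kappa$ edges whenever it joins a tile, so it lies in at most $\Delta/\kappa=q$ tiles. A probe examines at most $\Delta^2$ edges, so a tile $P$ has at most $2\Delta^2/\kappa=2q\Delta$ vertices. Their degrees sum to at most $2q\Delta^2$.

It follows that $P$ has at most $2q^2\Delta^2/(\lambda\sigma^2)=\mathrm{poly}$ neighbors in $\Gamma$, and that its halo has at most $2q\Delta^2/(\lambda\sigma)=\mathrm{poly}\cdot\sigma$ vertices. A region is a union of at most $\mathrm{poly}$ halos, which gives $M$.

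A vertex lies in at most $q\Delta/(\lambda\sigma)=\mathrm{poly}$ halos. Each of the corresponding tiles is within distance $2$ of at most $\mathrm{poly}$ tiles. Each tile lies on at most $(2/\varepsilon)^{O(1/\varepsilon)}$ of the walks in Step 5. Multiplying these bounds counts the regions at a vertex. ∎

There are too many cohorts for a union bound. The next proof takes a union bound over vertices instead.

**Lemma 3.2.** *With probability at least $1-1/(2n)$, every cohort $H$ has at most $\varepsilon^3s^2/32$ edges left in $G'$ after Step 2 at its scale.*

*Proof.* Fix a scale and a vertex $x\in V_\sigma$. At a given moment, call $v\in V_\sigma$ *useful for $x$* if probing $v$ would delete at least $\kappa\sigma$ edges touching $N(x)$. Initially at most $\Delta^2$ edges of $G'$ touch $N(x)$. Hence at most $\Delta^2/(\kappa\sigma)=2q/\varepsilon<\tau$ probes pick a useful vertex, and some round picks none.

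Consider the event that a given round picks no useful vertex, although at least $\varepsilon\sigma/2$ vertices are useful before each of its probes. Conditioned on the past, each such probe misses with probability at most $1-\varepsilon\sigma/(2n_\sigma)$. So the event has probability at most $1/(2\tau n^3)$. Sum over rounds, vertices and scales. With probability at least $1-1/(2n)$:

> $(*)$ For every scale and every $x\in V_\sigma$, there is a moment at which fewer than $\varepsilon\sigma/2$ vertices are useful for $x$.

Assume $(*)$, and suppose the set $E_0$ of surviving edges of some cohort $H$ has size greater than $\varepsilon^3s^2/32$. By Lemma 2.5, each edge of $H$ touches $N(v)$ for at least $\varepsilon s$ vertices $v\in S$. So for some $x\in S$, the set $E_1$ of edges of $E_0$ touching $N(x)$ has $|E_1|\ge\varepsilon|E_0|$.

Let $c_v$ be the number of edges of $E_1$ touching $N(v)$. The average of $c_v$ over $S$ is at least $\varepsilon|E_1|$, and $c_v\le|E_1|$. Thus at least $\varepsilon s/2$ vertices $v\in S$ satisfy
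$$c_v\ge\varepsilon|E_1|/2\ge\varepsilon^5s^2/64\ge2\kappa s .$$
The edges counted by $c_v$ lie inside $S$ and are present throughout Step 2. By Lemma 2.6, probing $v$ at any moment would leave at most $\kappa s$ of them. It would therefore delete at least $\kappa s\ge\kappa\sigma$ edges touching $N(x)$. So all these vertices $v$ are useful for $x$ at all times, contradicting $(*)$. ∎

**Lemma 3.3.** *If the conclusion of Lemma 3.2 holds, then every cohort lies in a region of its scale.*

*Proof.* We first find tiles whose halos cover $S$. Call a tile *heavy* if it contains at least $\varepsilon s/(2q)$ vertices of $S$. Every vertex lies in at most $q$ tiles, so at most $h$ tiles are heavy.

Both ends of a deleted edge lie in a common tile. Hence a vertex of $S$ in no heavy tile loses at most $\varepsilon s/2$ edges of $H$, and keeps at least $\varepsilon s/2$. The number of such vertices is at most
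$$\frac{2\cdot\varepsilon^3s^2/32}{\varepsilon s/2}=\eta s .$$

Assign each other vertex of $S$ to one heavy tile containing it. The vertices assigned to a tile form a *class*. Let $S_0$ consist of the unassigned vertices and all classes of size less than $\eta s/h$, so that $|S_0|\le2\eta s$. Let $S_1,\dots,S_g$ be the remaining classes and $P_1,\dots,P_g$ their tiles.

Every $x\in S$ has at least $(\varepsilon-2\eta)s\ge\varepsilon s/2$ neighbors in $S\setminus S_0$. It therefore has at least $\varepsilon s/(2h)\ge\lambda\sigma$ neighbors in some $P_i$. So the halos of $P_1,\dots,P_g$ cover $S$.

Next define a graph $\Gamma_H$ on $[g]$, joining $i\ne j$ if $H$ has at least $\eta|S_i||S_j|$ edges between $S_i$ and $S_j$. This number is at least $\lambda\sigma^2$, so $i\mapsto P_i$ embeds $\Gamma_H$ in $\Gamma$. Write $S_I=\bigcup_{i\in I}S_i$. If $I,I'\subseteq[g]$ are disjoint and no edge of $\Gamma_H$ joins them, then
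$$\#\{\text{edges of $H$ between $S_I$ and $S_0\cup S_{I'}$}\}\le3\eta s|S_I|. \tag{1}$$
This has two consequences.

- *$\Gamma_H$ is connected.* Otherwise some component $I$ has $0<|S_I|\le s/2$. Since $3\eta<\varepsilon^2$, inequality (1) with $I'=[g]\setminus I$ contradicts Lemma 2.5.
- *The closed neighborhood $I^+$ of any index $i$ has $|S_{I^+}|\ge\varepsilon s/2$.* Summing degrees in $H$ over $S_i$ and using (1) gives $\varepsilon s|S_i|\le(|S_{I^+}|+3\eta s)|S_i|$, and $3\eta\le\varepsilon/2$.

We finish with a standard argument for connected domination. Choose any index as a center. While some index is at distance at least $3$ from the set of centers, add a center at distance exactly $3$. The closed neighborhoods of the centers are disjoint, so there are at most $2/\varepsilon$ centers. They lie in a connected subgraph with at most $6/\varepsilon$ edges, and hence on a walk of at most $12/\varepsilon$ steps. Every $P_i$ is within distance $2$ of the image of this walk in $\Gamma$. The resulting set $U$ contains $S$, and it is a region because $s\ge\sigma$. ∎

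We turn to Algorithm 2. For $u\in U$ and $Y\subseteq U$, put $\rho_u(Y)=|N(u)\cap Y|/w_u$. Call $Y$ *popular* if $|Y|\le2\sigma$ and at least $\varepsilon\sigma/4$ vertices $u\in U$ have $\rho_u(Y)\ge\varepsilon/4$. Call $R\subseteq U$ a *net* if for every popular $Y$, some $r\in R$ has $\rho_r(Y)\ge\varepsilon/16$.

**Lemma 3.4.** *There is $J=\mathrm{poly}$ and a randomized procedure that, given a region $U$ and $\delta\in(0,1)$, returns a set of at most $J$ vertices that is a net with probability at least $1-\delta$. The bound $J$ does not depend on $\delta$.*

*Proof.* Set
$$k=\lceil c_0\varepsilon^{-1}\ln(2/\varepsilon)\rceil,\qquad J=\lceil(8M/\varepsilon)(k\ln M+2)\rceil,\qquad \zeta=e^{-k\varepsilon/96},\qquad p=M^{-k}/2 .$$
We have $J\le c_0\cdot\mathrm{poly}$ and $\zeta\le(\varepsilon/2)^{c_0/96}$. So a large absolute constant $c_0$ gives $(J+2)\zeta\le1/2$.

Let $U^+$ be $U$ together with $2\sigma$ isolated dummy vertices, so that $|U^+|\le2M\sigma$. A vertex $u\in U$ *detects* a tuple $z\in(U^+)^k$ if at least $\theta_u=k\varepsilon w_u/(16\sigma)$ coordinates of $z$ lie in $N(u)$. Note that $\theta_u\ge k\varepsilon/16$. A tuple *escapes* $R$ if at least $\varepsilon\sigma/8$ vertices of $U$ detect it, but no vertex of $R$ does.

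We claim that if $|R|\le J$ and $R$ is not a net, then at least a $p$-fraction of all tuples escape $R$. Let $Y$ be a popular set on which $R$ fails. Pad it with dummies to a set $Y^+$ of size exactly $2\sigma$, and draw $z$ uniformly from $(Y^+)^k$. The number of coordinates in $N(u)$ is binomial with mean $kw_u\rho_u(Y)/(2\sigma)$. Claim 2.7 gives two bounds.

- If $\rho_u(Y)\ge\varepsilon/4$, the mean is at least $2\theta_u$. So $u$ fails to detect $z$ with probability at most $e^{-\theta_u/4}\le\zeta$.
- If $r\in R$, the mean is at most $\theta_r/2$. So $r$ detects $z$ with probability at most $e^{-\theta_r/6}\le\zeta$.

There are at least $\varepsilon\sigma/4$ vertices of the first kind. By Markov's inequality, more than half of them fail with probability at most $2\zeta$. Hence $z$ escapes with probability at least $1-(J+2)\zeta\ge1/2$. Since $(Y^+)^k$ makes up at least an $M^{-k}$-fraction of $(U^+)^k$, the claim follows.

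The procedure samples $\lceil8p^{-1}\ln(n^J/\delta)\rceil$ independent uniform tuples from $(U^+)^k$. Starting from $R=\emptyset$, it makes $J$ greedy steps. Each step adds a vertex of $U$ that detects the largest number of sampled tuples still escaping $R$. An escaping tuple is detected by at least an $\varepsilon/(8M)$-fraction of $U$. So the fraction of the sample escaping the final $R$ is at most
$$(1-\varepsilon/(8M))^J\le e^{-2}M^{-k}<p/2 .$$

Now fix a set of at most $J$ vertices that is not a net. By the claim and the Chernoff bound, less than a $p/2$-fraction of the sample escapes it with probability at most $\delta/n^J$. The procedure has at most $n^J$ possible outputs, so a union bound completes the proof. ∎

**Claim 3.5.** *A call to refine outputs at most $(J+1)^{32/\varepsilon}$ sets. Each output $C$ has $|C|\le64\sigma/\varepsilon^2$ and induces a subgraph of minimum degree at least $\varepsilon^3|C|/64$.*

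*Proof.* Since $w_r\ge\sigma$, every $F$ considered has at most $32/\varepsilon$ elements. Since $w_r\ge d_r$, we have $|A_F|\le32\sigma/\varepsilon$. Also
$$\frac\varepsilon2|C_F|\le\sum_{x\in U}\ \sum_{u\in N(x)\cap A_F}\frac1{w_u}\le\sum_{u\in A_F}\frac{d_u}{w_u}\le|A_F| .$$
Thus $|C|\le|C_F|\le64\sigma/\varepsilon^2$. The minimum degree is at least $\varepsilon\sigma\ge\varepsilon^3|C|/64$. ∎

The next lemma gives exact containment. A net only responds to behavior shared by many vertices, so it might seem unable to notice one missing member. But the triangles at a missing member give many of its neighbors a large uncovered neighborhood, and the net responds to those.

**Lemma 3.6.** *Let $H$ be a cohort of scale $\sigma$ with $S\subseteq U$. If $R$ is a net, then some output of refine$(U,\sigma)$ contains $S$.*

*Proof.* Define $A_F$ and $C_F$ for all $F\subseteq R$ as in Algorithm 2. We first show that if $S\not\subseteq C_F$, then $Y=S\setminus A_F$ is popular. Take $x\in S\setminus C_F$, so that
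$$\sum_{u\in N(x)\cap A_F}1/w_u<\varepsilon/2. \tag{2}$$
List $N(x,H)$ as $u_1,u_2,\dots$ in nonincreasing order of $w$. By Lemma 2.5 the list has at least $\varepsilon\sigma$ entries. Fix $i\le\lceil\varepsilon\sigma/4\rceil$ and put $w=w_{u_i}$.

The edge $(x,u_i)$ lies in at least $\varepsilon\max(d_{u_i},s)\ge\varepsilon w$ triangles of $H$. So $u_i$ is adjacent to at least $\varepsilon w$ vertices $u_j$ of the list. At most $i-1<\varepsilon w/4$ of these have $j<i$. Each one with $j>i$ that lies in $A_F$ contributes at least $1/w$ to (2), so there are fewer than $\varepsilon w/2$ of those. The rest lie in $Y$, and hence $\rho_{u_i}(Y)\ge\varepsilon/4$. This holds for $\lceil\varepsilon\sigma/4\rceil$ values of $i$, and $|Y|\le s<2\sigma$. So $Y$ is popular.

Now start from $F=\emptyset$. While $S\not\subseteq C_F$, the net supplies $r\in R$ with
$$|N(r)\cap(S\setminus A_F)|\ge\varepsilon w_r/16,$$
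and we add $r$ to $F$. This increases $|S\cap A_F|$ by at least $\varepsilon w_r/16$. The process therefore ends with $S\subseteq C_F$ and
$$\sum_{r\in F}w_r\le16s/\varepsilon\le32\sigma/\varepsilon .$$
So Algorithm 2 considers this $F$. Finally, $H$ is a subgraph of $G[C_F]$ of minimum degree at least $\varepsilon\sigma$, so it lies in the $\varepsilon\sigma$-core. ∎

### 3.2 Wrapping up

*Proof of Theorem 2.3.* Property 1 is part of Claim 3.5.

A vertex takes part in $O(\log(2/\varepsilon))$ scales and lies in at most $(2/\varepsilon)^{O(1/\varepsilon)}$ regions at each. A region yields at most $(J+1)^{32/\varepsilon}=(2/\varepsilon)^{O(1/\varepsilon)}$ outputs, all of which are subsets of it. This proves property 3.

By Claim 3.1 there are at most $\Lambda=n(2/\varepsilon)^{O(1/\varepsilon)}$ regions in total. Use $\delta=1/(2n\Lambda)$ in Lemma 3.4. With probability at least $1-1/n$, the conclusion of Lemma 3.2 holds and every computed $R$ is a net. Lemmas 3.3 and 3.6 then place every cohort in an output of its own scale. That output has at most $64\sigma/\varepsilon^2\le64s/\varepsilon^2$ vertices, proving property 2.

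For the deterministic variant, probe every vertex of $V_\sigma$ once, and use all of $(U^+)^k$ as the sample in Lemma 3.4. The conclusion of Lemma 3.2 then always holds, since probing a vertex with $c_v\ge2\kappa s$ would have deleted an edge of $E_1$. The greedy set is always a net, since less than a $p$-fraction of all tuples escape it. ∎

The running time is analyzed in Appendix A.1.

**Theorem 3.7.** *CohortContainers$(G,\varepsilon)$ can be implemented in time $\exp(O(\varepsilon^{-1}\log^2(2/\varepsilon)))\cdot(m+n)\log n$.*

The exponent is within a factor $O(\log(2/\varepsilon))$ of the one forced by the output size in Theorem 2.4(b).

## 4 Optimality of the bounds

We first give a way to construct identifiable cohorts, and then apply it twice.

### 4.1 The construction

**Lemma 4.1.** *Let $D,L\ge2$ and $b\ge4$, and let $G$ have maximum degree at most $6Db$. Let $B_{i,j}$, for $i\in[D]$ and $j\in[L]$, be sets of $b$ vertices each, with no vertex in more than two of them. Let $X$ be a set of at most $b$ other vertices. Suppose that:*

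1. *The set $Z=\bigcup_iB_{i,1}$ and all the sets $B_{i,j}\cup B_{i,j+1}$ are cliques.*
2. *Each $x\in X$ has a set $N_x\subseteq N(x)$ of at least $b/2$ vertices contained in one $B_{i,j}$.*
3. *Any two of the sets $B_{i,j}$ and $N_x$ intersect.*
4. *Some $v_0\in X$ has $N_{v_0}=N(v_0)$.*

*Let $H$ consist of the cliques in condition 1 and the edges from each $x\in X$ to $N_x$. Then $H$ is an identifiable $\varepsilon$-triadic cohort for every $\varepsilon\le1/(120DL)$, and $b\le|V(H)|\le(DL+1)b$.*

*Proof.* The size bounds are immediate. Every closed neighborhood in $H$ contains one of the sets in condition 3, so the diameter is at most $2$. Every edge of $H$ lies in a clique of $H$ on at least $b/2+1$ vertices, and hence in at least $b/4$ triangles. All degrees and $|V(H)|$ are at most $3DLb$, so $H$ is triangle rich. The vertex $v_0$ is a sole member because $N(v_0)\subseteq V(H)$.

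For expansion, we start a random walk at each $v\in V(H)$. Fix a set $B_{i,j}$ containing $v$, or containing $N_v$ if $v\in X$. If $v\in X$, the walk first moves to a uniform vertex of $N_v$. In either case it then visits independent uniform vertices of $B_{i,j},B_{i,j-1},\dots,B_{i,1},Z$ in this order. Consecutive vertices are equal or adjacent in $H$.

At most $(L+1)b$ walks use any given index $i$. Summed over all walks, the expected number of steps taken from a vertex $u$ is therefore at most
$$1+2|X|/b+2(L+1)\le5L .$$
The three terms count $u$ as a starting vertex, as a sample from some $N_x$, and as a sample from some $B_{i,j}$. Each step goes to an independent uniform vertex of a set of size at least $b/2$. So any ordered pair of vertices is used at most $10L/b$ times in expectation.

Let $T\subseteq V(H)$ with $|T|\le|V(H)|/2$. One side of the cut $(T,V(H)\setminus T)$ contains at most half of $Z$. At least $|T|$ walks start on that side, and each ends on the other side with probability at least $1/2$. Hence the number of edges of $H$ across the cut is at least
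$$\frac{b|T|}{20L}\ge\frac1{120DL}\sum_{v\in T}d_v .$$
This proves expansion. ∎

To obtain condition 3 we use *tied blocks*. These are $K$ sets of a common size $\beta\ge K$, such that any two share exactly one vertex and no three share a vertex. To build them, take one vertex for each pair of blocks and pad each block with private vertices. A union of $t$ blocks has $\phi(t)=t\beta-\binom t2$ vertices. By concavity, $\phi(t)\ge(t/\ell)\phi(\ell)$ for $t\le\ell$.

### 4.2 Size and density

The graph below has many outer vertices, and each cohort we use contains only a few of them. Concentration of measure lets one cohort contain an omitted outer vertex of every small candidate set.

*Proof of Theorem 2.4(a).* Let $D=\lfloor1/(240\varepsilon)\rfloor\ge2$ and $L=2$. Let $\ell$ be a sufficiently large power of $D$. Take tied blocks $P(i,j,a)$ of size $D^{\ell-2}/\ell$, for $i\in[D]$, $j\in[\ell]$ and $a\in\{0,\dots,D\}$. Put $b=\phi(\ell)=D^{\ell-2}-\binom\ell2$. Define $G$ as follows.

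- Make $\bigcup_{i,j}P(i,j,0)$ a clique. For each $i$, make $\bigcup_{j,a}P(i,j,a)$ a clique.
- For each $i\in[D]$ and $y\in[D]^\ell$, add an *outer* vertex $(i,y)$ with neighborhood $\bigcup_jP(i,j,y_j)$.
- Add a vertex $v_0$ with neighborhood $\bigcup_jP(1,j,0)$.

There are $D^{\ell+1}$ outer vertices and at most $D(D+1)b$ block vertices, so $n\le D^{\ell+2}$. As $\ell\to\infty$, membership in one block contributes at most $(2D+1+o(1))b$ to a degree. Thus the maximum degree is at most $6Db$. Every edge touches a block, so $m=O(D^{2\ell-1})$.

Let $\mathbb C$ have overlap at most $n^{1/(10\ln(1/\varepsilon))}\le e^{(\ell+2)/10}$. Call a member *thin* if it has at least $b$ vertices but contains at most half of the outer vertices. For large $\ell$, the number of thin members is at most $e^{(\ell+2)/10}n/b<e^{\ell/8}$.

For each thin $C$, choose $i_C$ such that $Y_C=\{y:(i_C,y)\notin C\}$ contains at least half of $[D]^\ell$. Let $f(z)$ be the Hamming distance from a uniform $z\in[D]^\ell$ to $Y_C$. Since $\Pr[f=0]\ge1/2$, Claim 2.7 gives $\mathbf Ef\le\sqrt{\ell\ln2/2}\le\ell/4$. A second application gives $\Pr[f>\ell/2]\le e^{-\ell/8}$. So a single $z$ is within distance $\ell/2$ of every $Y_C$. Fix this $z$, and choose $y_C\in Y_C$ agreeing with it in at least $\ell/2$ coordinates.

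Apply Lemma 4.1 with
$$B_{i,1}=\bigcup_jP(i,j,0),\qquad B_{i,2}=\bigcup_jP(i,j,z_j),\qquad X=\{v_0\}\cup\{(i_C,y_C):C\text{ thin}\}.$$
Put $N_{v_0}=B_{1,1}$. For $x=(i,y)\in X$, let $N_x$ be the union of the blocks $P(i,j,z_j)$ with $y_j=z_j$. This set has at least $b/2$ vertices, and $|X|\le e^{\ell/8}+1\le b$. All the sets involved are nonempty unions of tied blocks, so any two intersect. We obtain an identifiable cohort $H$ with $b\le|V(H)|\le3D^{\ell-1}$.

No thin member contains $V(H)$. Hence any $C\in\mathbb C$ that contains $V(H)$ has
$$|C|>D^{\ell+1}/2\ge D^2|V(H)|/6 .$$
Its density is at most $m/\binom{|C|}2=O(D^{-3})$. Since $D=\Theta(1/\varepsilon)$, both bounds follow. ∎

### 4.3 Overlap

Here a cohort is determined by independent choices of paths in many trees. A small set can anticipate only a tiny fraction of these choices.

*Proof of Theorem 2.4(b).* Let $D=L=\lfloor(120\varepsilon)^{-1/2}\rfloor$, which we may assume is large. Take $D$ complete $D$-ary trees, each with levels $1,\dots,D$ and its root at level $1$. They have $K$ nodes in total, where $D^D\le K\le2D^D$. Give the nodes tied blocks of size $b=K$.

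Make the union of the root blocks a clique. Make the union of each other block with its parent's block a clique. Add a vertex $v_0$ whose neighborhood is the first root block. The maximum degree is at most $4Db+1$, and $n\le K^2+1\le5D^{2D}\le(1/\varepsilon)^{1/\sqrt\varepsilon}$.

Choose a uniform root-to-leaf path independently in each tree. By Lemma 4.1 with $X=\{v_0\}$, the blocks on these paths give an identifiable cohort $H$. Since $b\ge D^4$,
$$(D^2-1)b\le\phi(D^2)\le|V(H)|\le(D^2+1)b .$$

Fix a set $C$ with $|C|\le2^{1/\sqrt\varepsilon}(D^2+1)b=2^{O(D)}b$. Call a node *rich* if $C$ contains at least $b/8$ vertices of its block. There are at most $16|C|/b=2^{O(D)}$ rich nodes.

Suppose $C$ contains at least half of $V(H)$, and the chosen paths have $t$ rich nodes. Then
$$(D^2-1)b/2\le tb+D^2b/8+1,$$
so $t\ge D^2/4$. At most $D^2/8$ nodes on the paths have level at most $D/8$. Each path has $D$ nodes, so at least $D/8$ paths contain a rich node of level greater than $D/8$.

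A random path visits a given node of level $j$ in its tree with probability $D^{1-j}$. It therefore contains a rich node of level greater than $D/8$ with probability at most $2^{O(D)}D^{1-D/8}\le D^{-D/10}$. By independence,
$$\Pr[\,C\text{ contains at least half of }V(H)\,]\le2^D\,D^{-D^2/80}\le D^{-D^2/90}.$$

So $\mathbb C$ has at least $D^{D^2/90}$ nonempty members. Its overlap is at least
$$D^{D^2/90}/n\ge D^{D^2/100}=(1/\varepsilon)^{\Omega(1/\varepsilon)},$$
as required. ∎

## A Appendix

### A.1 Runtime Analysis

*Proof of Theorem 3.7.* We use adjacency lists and unit-cost arithmetic. The sets $V_\sigma$ can be listed in $O(m+n\log n)$ time. Every vertex of $V_\sigma$ has degree at least $\varepsilon\sigma$, and each vertex takes part in $O(\log(2/\varepsilon))$ scales. Hence
$$\sum_\sigma n_\sigma\sigma\le\mathrm{poly}\cdot m. \tag{3}$$

Fix a scale with $n_\sigma\ge\sigma$. Building $G'$ takes $O(n_\sigma\Delta)$ time. There are at most $\mathrm{poly}\cdot(n_\sigma/\sigma)\log n$ probes, each taking $O(\Delta^2)$ time.

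Every tile has more than $\kappa$ vertices, so there are at most $qn_\sigma/\kappa=\mathrm{poly}\cdot n_\sigma/\sigma$ tiles. Store with each vertex the list of tiles containing it. Scanning the edges at a tile then gives its halo and its neighbors in $\Gamma$ in $\mathrm{poly}\cdot\sigma^2$ time. Step 5 enumerates at most $(2/\varepsilon)^{O(1/\varepsilon)}n_\sigma/\sigma$ walks and forms each set $U$ in $\mathrm{poly}\cdot\sigma$ time.

In one call to refine, Lemma 3.4 samples at most $M^k\cdot\mathrm{poly}\cdot\log n$ tuples. Each of the $J$ greedy steps spends $O(k\Delta+|U|)$ time per tuple. Each of the at most $(J+1)^{32/\varepsilon}$ sets $F$ is then processed in $O(|U|\Delta)$ time. Since $M^k=\exp(O(\varepsilon^{-1}\log^2(2/\varepsilon)))$, the call takes
$$\exp(O(\varepsilon^{-1}\log^2(2/\varepsilon)))\cdot\sigma^2\log n$$
time.

The whole scale therefore costs $\exp(O(\varepsilon^{-1}\log^2(2/\varepsilon)))\cdot n_\sigma\sigma\log n$. Summing over scales and applying (3) proves the theorem. ∎
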